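# In the Worst Case, $B$-Bit Links Pool Only $\log B$ Sensors: Sparse 1-Bit Decoding over Networks with Byzantine Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract:* In 1-bit compressive sensing over a network, a sensor with few measurements must rely on data that others relay to it. We determine the minimax risk when any number of nodes may be Byzantine and each link carries $B$ bits in each direction. The signal is an $s$-sparse unit vector in $\mathbb R^p$. Each honest node holds $n$ private measurements with standard Gaussian sensing vectors, and its unknown noise level and flip probability leave a signal strength of at least $\kappa$. For a node in a connected group of at least $K$ honest nodes, the minimax squared error on the worst network of degree at most $\Delta$ has order
$$\min\Big[1,\ \frac1{n\kappa^2}\Big\{\frac{s\log p}{\min(K,\log_\Delta B)}+\log\Delta\,\log s\Big\}\Big].$$
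This holds for large $p$, $\log p\le s\le p^{1/3}$, $4\le\Delta\le p^{1/2}$, $1/p\le\kappa\le1/4$ and $B\ge(np)^4$, when the nodes share no secret keys and the adversary has unlimited computing power. Accurate decoding is therefore possible with very few measurements per node, but the worst-case bandwidth is exponential in the number of sensors pooled. The lower bound covers all interactive protocols and already holds on the periodic square grid.

*Key words and phrases:* Byzantine failure, communication complexity, decentralized estimation, exponential weights, minimax rate.

## 1. Introduction

One-bit compressive sensing (CS) decodes a sparse signal from the signs of linear measurements (Boufounos and Baraniuk, 2008). Its sensors are simple enough to be deployed in large numbers. Chen, Zhu and Zhu (in press) showed that such sensors, even of unequal quality, can match the accuracy of pooled least squares by talking only to their neighbors. Their guarantee requires every node to run the prescribed algorithm and to hold more measurements than the signal has coordinates.

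Corruption and node failure are among the concerns that motivate their work. Allowing for them raises three difficulties.

1. *Untrusted Relays:* A corrupted node can falsify its own data and everything that passes through it. One such node can impersonate a whole region of the network.

2. *Few Local Measurements:* In the compressive regime, a node cannot decode alone. It may also be unable to tell a neighbor's genuine measurements from noise.

3. *Finite Bandwidth:* A node that cannot tell which reports are genuine may forward them all. Their number then grows exponentially with the distance traveled.

Consider a mesh of field sensors, some of which have been captured. The remaining sensors may still be connected and may jointly hold enough data to decode. We ask how much of this data any one of them can use.

An honest node $j$ holds $n$ independent observations $(\mathbf x_{i,j},Y_{i,j})$ from
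$$Y_j=\xi_j\,\mathrm{sign}(\mathbf x_j^{\mathrm T}\boldsymbol\beta^\dagger+\varepsilon_j).\tag{1.1}$$
Here $\xi_j\in\{-1,1\}$ has $\mathbb P(\xi_j=1)=q_j$, and $\varepsilon_j\sim\mathcal N(0,\sigma_j^2)$. The parameters $q_j$ and $\sigma_j$ are unknown and vary with $j$. The other nodes are *Byzantine*, meaning that an adversary chooses their messages.

For a single trusted node, the problem is well understood (Plan and Vershynin, 2013; Huang et al., 2018; Matsumoto and Mazumdar, 2025). Work on Byzantine nodes falls into two groups. 1) *Learning with a Trusted Server:* Yin et al. (2018) obtain near-optimal rates when a minority of workers is corrupted, and Wang, Zhang and Li (2026) treat sparse models. With a corrupted majority, one can form a list of candidates and select from it with trusted data (Charikar, Steinhardt and Valiant, 2017; Das et al., 2022). These settings have no relays. 2) *Decentralized Learning:* Fang, Yang and Bajwa (2022), He, Karimireddy and Jaggi (2022), and Gaucher, Dieuleveut and Hendrikx (2025) require the network to be well connected relative to the Byzantine nodes. Zhang et al. (2026) detect and remove Byzantine neighbors. Closest to our setting, Li, Abbas and Koutsoukos (2020) allow any number of Byzantine neighbors and weight them by local loss. They show that cooperation does no worse than learning alone, but do not determine the best possible gain. Lower bounds on communication have been developed for honest machines (Duchi et al., 2014; Braverman et al., 2016), where the cost is polynomial because the data can simply be sent.

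We determine the best possible gain and its cost in bits. Our contributions, under the conditions listed in the abstract, are the following.

- *An Exponential Lower Bound on Communication:* On grids and similar networks, the Byzantine nodes can be placed so that no interactive protocol gains more than a factor $O(\log B)$ over local decoding. The same can happen with an arbitrarily small fixed fraction of Byzantine nodes.

- *A Matching Protocol:* On every network of degree at most $\Delta$, one protocol lets every honest node pool the data of order $\min(K,\log_\Delta B)$ nodes, at an additive cost of order $\log\Delta\log s/(n\kappa^2)$. It uses neither $K$ nor a bound on the number of Byzantine nodes.

- *The Minimax Rate:* We show that this additive cost is also necessary, so the bounds agree up to absolute constants.

Several ingredients come from earlier work. Relaying along all paths is due to Dolev (1982), and attacks that simulate a covering graph are due to Fischer, Lynch and Merritt (1986). Our protocol nests the averaged exponential weights of Juditsky, Rigollet and Tsybakov (2008). The second moment arguments follow Arias-Castro et al. (2008) and Banks et al. (2018). Lemma 6 is in the spirit of the decay of mutual information on trees proved by Gerencsér and Harangi (2019). The main new step is a coupling that cuts an arbitrary interactive protocol into pieces that do not communicate.

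Section 2 sets up the problem and gives the protocol. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. The proofs are in the Supplementary Material at the end.

Throughout, $C,c,C_0,c_0$ are positive absolute constants, and $C$ and $c$ may change between lines. We write $a\asymp b$ if $cb\le a\le Cb$. The symbols $|\cdot|_0$, $|\cdot|_2$ and $|\cdot|_\infty$ denote support size, Euclidean norm and maximum norm, and $\mathbf e_1$ is the first coordinate vector. Mutual information $I$ and the divergence $\mathrm{KL}$ use natural logarithms. A path has distinct nodes, and it is *induced* if only its consecutive nodes are adjacent.

## 2. Decentralized 1-Bit Compressive Sensing over Untrusted Networks

### 2.1 A least squares score

We work with the following design.

(A1) The vectors $\mathbf x_{i,j}$ follow $\mathcal N(\mathbf 0,\mathbf I_p)$. All sensing vectors, errors and flips are independent. The signal satisfies $|\boldsymbol\beta^\dagger|_2=1$ and $|\boldsymbol\beta^\dagger|_0\le s$.

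The *signal strength* of node $j$ is $\kappa_j\stackrel{\rm def}=(2q_j-1)\{\pi(1+\sigma_j^2)/2\}^{-1/2}$, which is less than one. Let $\mathbf U_{i,j}$ be obtained from $Y_{i,j}\mathbf x_{i,j}$ by rounding each coordinate up or down to an integer, independently and without bias.

**Lemma 1.** Under (A1), $E\mathbf U_{i,j}=\kappa_j\boldsymbol\beta^\dagger$, and for all $\mathbf u\in\mathbb R^p$,
$$E\exp(\mathbf u^{\mathrm T}\mathbf U_{i,j})\le\exp(\kappa_j\mathbf u^{\mathrm T}\boldsymbol\beta^\dagger+5|\mathbf u|_2^2/2).$$

The identity for the mean is the Gaussian case of Lemma 1 of Chen, Zhu and Zhu (in press). It shows that the score $2\mathbf b^{\mathrm T}\mathbf U_{i,j}-\kappa_j|\mathbf b|_2^2$ has mean $\kappa_j(1-|\mathbf b-\boldsymbol\beta^\dagger|_2^2)$. We use this score to compare candidates, with a grid of guesses for the unknown strength.

### 2.2 Protocols, adversaries, and risk

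The network $\mathcal G$ is a connected simple graph on $m$ nodes, known to all. A *$B$-bit protocol* runs for $B$ rounds. In each round, each node sends one bit to each neighbor. This bit may depend on the node's identity, data and private coins, on public coins, and on all bits received earlier. At the end, node $v$ outputs $\widehat{\boldsymbol\beta}^{(v)}$. Any method that runs $T$ iterations with $b$-bit messages is of this form, with $B=Tb$. Nodes share no secret keys.

The honest set is fixed and unknown. The adversary knows this set, the signal, the protocol and the public coins, and has unlimited computing power. It reads every bit as soon as the bit is sent, and it chooses all bits sent by Byzantine nodes. It has no other access to the data or private coins of honest nodes.

For an honest node $v$, let $K_v$ be the size of its connected component in the subgraph of honest nodes. Define
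$$\mathcal R(\mathcal G,K,B)\stackrel{\rm def}=\inf\ \sup\ E|\widehat{\boldsymbol\beta}^{(v)}-\boldsymbol\beta^\dagger|_2^2 .$$
The infimum is over $B$-bit protocols. The supremum is over signals, honest sets, sensor parameters with $\kappa_j\ge\kappa$, attacks, and honest nodes $v$ with $K_v\ge K$.

### 2.3 Nested aggregation

Fix a depth $k=2^L$. In a *flood*, every node releases a vector, which is passed along all paths with at most $k$ nodes. For each such path $(u_0,\ldots,u_i)$, node $u_0$ obtains a *report* of the vector of $u_i$. It does so in phase $i$, when $u_1$ sends it the report for $(u_1,\ldots,u_i)$. Coordinates are clipped to $[-np,np]$, and malformed reports are read as zero.

The nodes first flood their $\lfloor n/2\rfloor$ *training* vectors $\mathbf U_{i,j}$, $i\le n/2$. They then run $T=nk$ further floods, called *slots*. In each slot, a node releases its next unused $\mathbf U_{i,j}$ with probability $1/(4k)$, as decided by a private coin. Otherwise, or if none is left, it releases zero.

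The remaining computation is local to node $v$. For $0\le\ell\le L$, a *team* of level $\ell$ is a walk $\gamma$ from $v$ that has $2^{\ell+1}-2$ steps and visits at least $2^\ell$ nodes. Its *members* are the first $2^\ell$ nodes visited. The edges by which $\gamma$ first enters its members form a tree, and the team uses the reports that reach $v$ along this tree. Let $\mathbf Z_{\gamma,t}$ be the sum of these reports in slot $t$. Let $\widetilde{\mathbf b}_\gamma$ be an $s$-sparse unit vector that maximizes the inner product with the sum of the team's training reports.

Define the grids
$$\mathcal A_0=\{\kappa\},\qquad \mathcal A_\ell=\{(\kappa/4)(1+2^{-\ell-1})^i:i=0,1,\ldots\}\cap(0,1],\quad\ell\ge1 .$$
An *expert* of level $\ell$ is a pair $(\gamma,a)$ of a level-$\ell$ team and a number $a\in\mathcal A_\ell$. Its *advisers* are the constant forecast $\widetilde{\mathbf b}_\gamma$ and, if $\ell<L$, all experts of level $\ell+1$ whose walks extend $\gamma$. If adviser $i$ forecasts $\mathbf b_{i,t}$ for slot $t$, the expert forecasts
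$$\mathbf b_t=\sum_i\pi_{i,t}\mathbf b_{i,t},\qquad \pi_{i,t}\propto\exp\Big\{\eta\sum_{t'<t}g_{t'}(\mathbf b_{i,t'})\Big\},\tag{2.1a}$$
where the weights sum to one and
$$g_t(\mathbf b)=2\mathbf b^{\mathrm T}\mathbf Z_{\gamma,t}-a\mu_\ell|\mathbf b|_2^2,\qquad\mu_\ell=2^\ell/(4k),\qquad\eta=\kappa/200 .\tag{2.1b}$$
An expert thus chooses among about $\Delta^{2^{\ell+1}}$ extensions using the data of $2^\ell$ nodes. Each level then costs of order $\log\Delta/(n\kappa^2)$.

> **Algorithm 1** Nested Aggregation at Node $v$.
>
> **Input:** Local data, the sparsity $s$, the strength bound $\kappa$, and the depth $k$.
>
> 1. Take part in the training floods, and compute $\widetilde{\mathbf b}_\gamma$ for every team.
> 2. For $t=1,\ldots,T$, compute the forecasts (2.1a) from level $L$ down to level $0$, and then take part in slot $t$.
>
> **Output:** The average $\widehat{\boldsymbol\beta}^{(v)}$ of the $T$ forecasts of the single level-$0$ expert.

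## 3. Theoretical Results

We add two assumptions.

(A2) Every honest node has $\kappa_j\ge\kappa$, for a known $\kappa\in[1/p,1/4]$.

(A3) The dimension $p$ exceeds an absolute constant, and $\log p\le s\le p^{1/3}$.

Assumption (A2) allows weak and unequal sensors. Assumption (A3) places us in the sparse regime. No relation between $n$ and $p$ is imposed.

Let $W(k)$ be the largest number of paths with at most $k$ nodes that start at a single node.

**Proposition 1** (Communication). Under (A3), Algorithm 1 is a $B$-bit protocol for every $B\ge(npk)^2W(k)$.

**Theorem 1.** Assume (A1)–(A3), and let $\mathcal G$ have degree at most $\Delta$, where $\Delta\ge2$. For every attack, every honest node $v$ and every integer $1\le r\le\min(k,K_v)$, Algorithm 1 satisfies
$$E|\widehat{\boldsymbol\beta}^{(v)}-\boldsymbol\beta^\dagger|_2^2\le\frac C{n\kappa^2}\Big\{\frac{s\log p}r+\log\Delta\,\log(2r)+\log\log(1/\kappa)\Big\}.$$

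The cost in Proposition 1 grows with the number of paths, which is often exponential in $k$. We show next that such growth can be unavoidable.

Call a random induced path $(h_1,\ldots,h_K)$ *$(r,\delta)$-spread* if the following holds for every $i$. Given $(h_i,h_{i+1})$, each value of $(h_{i+2},\ldots,h_{i+r+1})$ has probability at most $\delta$, and so does each value of $(h_{i-r},\ldots,h_{i-1})$. Each requirement applies only when its indices lie in $\{1,\ldots,K\}$.

**Theorem 2.** Assume (A1)–(A3), and let $(h_1,\ldots,h_K)$ be an $(r,(4B)^{-6})$-spread random induced path in $\mathcal G$. Let its nodes be honest, with $\sigma_j=1$ and $\kappa_j=\kappa$, and let all other nodes be Byzantine. There is a prior on $\boldsymbol\beta^\dagger$ such that every $B$-bit protocol admits an attack under which
$$E|\widehat{\boldsymbol\beta}^{(h_i)}-\boldsymbol\beta^\dagger|_2^2\ge c\min\Big\{1,\frac{s\log p}{n\kappa^2\min(K,r)}\Big\},\qquad i=1,\ldots,K .$$
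The expectation includes the path and the prior. The attack does not eavesdrop.

The reason is that the data on $r$ honest nodes look like decoys. A node therefore faces at least $(4B)^6$ plausible routes of length $r$, and $B$ bits say little about most of them. The difficulty is that distant honest data might reveal the route, which would let still more data through. The proof rules out this feedback.

Call $\mathcal G$ *$(w,K)$-branching* if its edges can be oriented so that every node has in-degree and out-degree $w$, and every directed walk with $K$ nodes is an induced path. Communication remains two-way. One example is the periodic $w$-dimensional grid of side at least $K+2$. Another is a ring of $K+2$ layers with $w$ nodes each, in which consecutive layers are completely joined. In a branching network, a uniformly chosen directed walk with $K$ nodes is $(r,w^{-r})$-spread for every $r$.

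The next result gives an error floor that no bandwidth removes.

**Theorem 3.** Assume (A1)–(A3), and let $\mathcal G$ be $(w,K)$-branching with $2\le w\le p^{1/2}$ and $K\ge2$. For every $B$,
$$\mathcal R(\mathcal G,K,B)\ge c\min\Big\{1,\frac{\log w\,\log\min(K,s)}{n\kappa^2}\Big\}.$$

These bounds combine into our main result.

**Theorem 4** (Minimax Rate). Assume (A1)–(A3). Let $4\le\Delta\le p^{1/2}$, $K\ge1$ and $B\ge(np)^4$, and put
$$\Psi=\min\Big[1,\ \frac1{n\kappa^2}\Big\{\frac{s\log p}{\min(K,\log_\Delta B)}+\log\Delta\,\log s\Big\}\Big].$$
Every network of degree at most $\Delta$ has $\mathcal R(\mathcal G,K,B)\le C\Psi$, and Algorithm 1 attains this bound without knowing $K$. Every $(\lfloor\Delta/2\rfloor,K)$-branching network has $\mathcal R(\mathcal G,K,B)\ge c\Psi$.

**Corollary 1.** In the setting of Theorem 4, let $\mathcal G$ be $(\lfloor\Delta/2\rfloor,K)$-branching. Let $0<\epsilon\le c_0$ and $k_\epsilon=s\log p/(n\kappa^2\epsilon^2)$. Suppose that $K\ge C_0k_\epsilon$ and $n\kappa^2\epsilon^2\ge C_0\log\Delta\log s$. Then the least $B\ge(np)^4$ with $\mathcal R(\mathcal G,K,B)\le\epsilon^2$ satisfies
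$$\log B\asymp\log(np)+k_\epsilon\log\Delta .$$

## 4. Examples

The examples below are consequences of Section 3 and assume (A1)–(A3).

### 4.1 Effect of bandwidth

Take a periodic square grid of side at least $K+2$. Any gossip, gradient or ADMM method with polynomially many iterations and polynomial message length has $B\le(np)^{O(1)}$. By Theorem 2, its worst-case risk is at least of order $\min[1,s\log p/\{n\kappa^2\log(np)\}]$, however large $K$ is. No rule for screening, clipping or weighting neighbors changes this.

Now fix $\kappa$ and a small $\epsilon$, and take $\Delta=4$. Corollary 1 applies with $n$ of order $\log s$ and $K$ of order $s\log p/\log s$. The layered ring then has only $2K+4$ nodes, which together hold $O(p^2)$ numbers. Accuracy $\epsilon$ is attainable, but it takes $p^{\Theta(s/\log s)}$ bits per link.

### 4.2 Effect of network topology

On a tree, $W(k)\le m$. Polynomial bandwidth then suffices for Theorem 1 with $r\asymp K_v$.

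Start instead from a path with $K$ nodes, fix $\ell\ge3$, and give every $\ell$th node a twin with the same neighbors. Make one node of each pair Byzantine, independently and uniformly. The Byzantine fraction is at most $1/(\ell+1)$, all honest nodes are connected, and each has at most one Byzantine neighbor. The honest path is $(r,2^{-\lfloor r/\ell\rfloor})$-spread. By Theorem 2, the gain from pooling is at most of order $\ell\log(4B)$, at every position on the path.

### 4.3 Effect of sign flips

The obstruction also occurs within model (1.1) when every node follows the protocol. Let $\mathcal G$ be $\Delta$-regular, with $\Delta\ge3$ and no cycle of length at most $2B+K+1$. A uniformly chosen path with $K$ nodes is then $(r,(\Delta-1)^{-r})$-spread. Place the sensors of Theorem 2 on this path, and give all other sensors $q_j=1/2$.

If $n\kappa^2\lceil6\log_{\Delta-1}(4B)\rceil\le cs\log p$, the proof of Theorem 2 uses $\epsilon=1$, and its decoys are exactly sensors with $q_j=1/2$. Within distance $B$ of a node, $\mathcal G$ coincides with the tree used in that proof. Every position on the path therefore has risk at least $1/2$.

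## 5. Conclusion

We have determined the worst-case trade-off between accuracy and bandwidth for sparse 1-bit decoding with Byzantine nodes. A connected group of honest sensors can pool its data, but $B$-bit links may limit the pool to order $\log_\Delta B$ sensors.

The result has limits. The lower bounds concern the worst placement of Byzantine nodes, and a well-connected honest set may do much better. The attacks use unlimited computation, and the model excludes keys distributed in advance. The upper bound needs honest measurements to stay private until they are released. Dense signals and adaptively chosen sensing vectors remain open.

## References

Arias-Castro, E., E. J. Candès, H. Helgason, and O. Zeitouni (2008). Searching for a trail of evidence in a maze. *The Annals of Statistics 36*, 1726–1757.

Banks, J., C. Moore, R. Vershynin, N. Verzelen, and J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory 64*, 4872–4894.

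Boufounos, P. T. and R. G. Baraniuk (2008). 1-bit compressive sensing. In *Conference on Information Sciences and Systems*, pp. 16–21.

Braverman, M., A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Symposium on Theory of Computing*.

Charikar, M., J. Steinhardt, and G. Valiant (2017). Learning from untrusted data. In *Symposium on Theory of Computing*.

Chen, C., Z. Zhu, and L. Zhu (in press). Efficient decoding from heterogeneous 1-bit compressive measurements over networks. *Statistica Sinica*. doi:10.5705/ss.202024.0329.

Das, A., A. Jain, W. Kong, and R. Sen (2022). Efficient list-decodable regression using batches. arXiv:2211.12743.

Dolev, D. (1982). The Byzantine generals strike again. *Journal of Algorithms 3*, 14–30.

Duchi, J. C., M. I. Jordan, M. J. Wainwright, and Y. Zhang (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

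Fang, C., Z. Yang, and W. U. Bajwa (2022). BRIDGE: Byzantine-resilient decentralized gradient descent. *IEEE Transactions on Signal and Information Processing over Networks 8*.

Fischer, M. J., N. A. Lynch, and M. Merritt (1986). Easy impossibility proofs for distributed consensus problems. *Distributed Computing 1*, 26–39.

Gaucher, R., A. Dieuleveut, and H. Hendrikx (2025). Unified breakdown analysis for Byzantine robust gossip. In *International Conference on Machine Learning*.

Gerencsér, B. and V. Harangi (2019). Mutual information decay for factors of i.i.d. *Ergodic Theory and Dynamical Systems 39*.

He, L., S. P. Karimireddy, and M. Jaggi (2022). Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545.

Huang, J., Y. Jiao, X. Lu, and L. Zhu (2018). Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM Journal on Scientific Computing 40*, A2062–A2086.

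Juditsky, A., P. Rigollet, and A. B. Tsybakov (2008). Learning by mirror averaging. *The Annals of Statistics 36*, 2183–2206.

Li, J., W. Abbas, and X. Koutsoukos (2020). Byzantine resilient distributed multi-task learning. arXiv:2010.13032.

Matsumoto, N. and A. Mazumdar (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

Plan, Y. and R. Vershynin (2013). Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory 59*, 482–494.

Wang, Y., L. Zhang, and K. Li (2026). Byzantine-robust distributed sparse learning revisited. arXiv:2605.13283.

Yin, D., Y. Chen, K. Ramchandran, and P. Bartlett (2018). Byzantine-robust distributed learning: Towards optimal statistical rates. arXiv:1803.01498.

Zhang, S., C. Qian, X. Liu, and C. Zou (2026). Toward exact convergence in Byzantine-robust decentralized learning: A statistical identification approach. arXiv:2604.10013.

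# Supplementary Material

## Appendix A. Analysis of Algorithm 1

**Proof of Lemma 1.** The mean follows from Stein's identity and the unbiased rounding. Let $X=\mathbf u^{\mathrm T}\mathbf U_{i,j}$, and let $X'$ be an independent copy. Jensen's inequality, symmetry and convexity give
$$Ee^{X-EX}\le E\cosh(X-X')\le E\cosh(2X).$$
Apply Hoeffding's lemma to the rounding errors. Since $\cosh$ is even, the right side is at most $e^{|\mathbf u|_2^2/2}E\cosh(2\mathbf u^{\mathrm T}\mathbf x_{i,j})=e^{5|\mathbf u|_2^2/2}$. ∎

**Proof of Proposition 1.** There are at most $2nk$ floods, each with fewer than $k$ phases. In a phase, a link carries at most $W(k)$ vectors in each direction. A vector takes $p\lceil\log_2(2np+1)\rceil\le np^2/2$ bits. ∎

**Proof of Theorem 1.** All forecasts lie in the unit ball, so the loss is at most $4$. We may therefore assume $n\ge24\log(2r)$. By adjusting $C$, we may also assume $r=2^{\ell_*}$.

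*Step 1: Honest teams.* Fix a tree of $r$ honest nodes rooted at $v$, and traverse it depth first. The first $2i$ steps visit at least $i+1$ nodes. Hence, for $\ell\le\ell_*$, the first $2^{\ell+1}-2$ steps form a team $\gamma_\ell$. Its reports pass only through honest nodes. Let $\bar\kappa_\ell\in[\kappa,1]$ be the mean strength of its members.

We analyze an ideal run in which these $r$ nodes have unlimited data and the teams $\gamma_\ell$ receive unclipped vectors. The number of vectors that a node uses in the slots is binomial with mean $n/4$. By Chernoff's bound and the Gaussian tail bound, the ideal and actual runs differ with probability at most
$$re^{-n/12}+2rnp\,e^{-(np-1)^2/2}\le C/n .$$
It thus suffices to treat the ideal run.

Let $\mathcal F_{t-1}$ be generated by everything released or transmitted before slot $t$. All forecasts for slot $t$ are $\mathcal F_{t-1}$-measurable. Whatever the attack, the vectors released by our $r$ nodes in slot $t$ are independent of each other and of $\mathcal F_{t-1}$.

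*Step 2: Regret of one expert.* Fix an expert $(\gamma_\ell,a)$ and a slot $t$, and write $E_t$ for expectation given $\mathcal F_{t-1}$. Put $\mathbf u_i=\mathbf b_{i,t}-\mathbf b_t$ and $V=\sum_i\pi_{i,t}|\mathbf u_i|_2^2$. Then
$$|\mathbf u_i|_2\le2,\qquad\sum_i\pi_{i,t}\mathbf u_i=\mathbf 0,\qquad\sum_i\pi_{i,t}(|\mathbf b_{i,t}|_2^2-|\mathbf b_t|_2^2)=V.\tag{A.1}$$
For a member $j$, let $y_j=2\eta\kappa_j\mathbf u_i^{\mathrm T}\boldsymbol\beta^\dagger+10\eta^2|\mathbf u_i|_2^2$, so that $|y_j|\le3\eta|\mathbf u_i|_2\le1$. Lemma 1 and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\log E_te^{2\eta\mathbf u_i^{\mathrm T}\mathbf Z_{\gamma_\ell,t}}\le\sum_j\frac{e^{y_j}-1}{4k}\le\mu_\ell\big(2\eta\bar\kappa_\ell\mathbf u_i^{\mathrm T}\boldsymbol\beta^\dagger+19\eta^2|\mathbf u_i|_2^2\big).$$
Hence $E_t\exp[\eta\{g_t(\mathbf b_{i,t})-g_t(\mathbf b_t)\}]\le e^{z_i}$, where
$$z_i=\mu_\ell\eta\big\{2\bar\kappa_\ell\mathbf u_i^{\mathrm T}\boldsymbol\beta^\dagger-a(|\mathbf b_{i,t}|_2^2-|\mathbf b_t|_2^2)+19\eta|\mathbf u_i|_2^2\big\}.$$
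We have $|z_i|\le5\mu_\ell\eta|\mathbf u_i|_2\le1$. By (A.1), $\mu_\ell\le1/4$ and $a\ge\kappa/4$,
$$\sum_i\pi_{i,t}e^{z_i}\le1+\mu_\ell\eta V(26\eta-a)\le1 .$$
So $\sum_i\exp[\eta\sum_{t'\le t}\{g_{t'}(\mathbf b_{i,t'})-g_{t'}(\mathbf b_{t'})\}]$ is a supermartingale. It starts at the number $M_\ell$ of advisers. By Jensen's inequality, every adviser $i$ satisfies
$$E\sum_{t\le T}\{g_t(\mathbf b_{i,t})-g_t(\mathbf b_t)\}\le\eta^{-1}\log M_\ell .\tag{A.2}$$

Define
$$\mathcal L_\alpha(\mathbf b)=|\mathbf b-\boldsymbol\beta^\dagger|_2^2+(1-\alpha)(1-|\mathbf b|_2^2).$$
With $\alpha=a/\bar\kappa_\ell$, expansion gives $E_tg_t(\mathbf b)=\mu_\ell\bar\kappa_\ell\{2-\alpha-\mathcal L_\alpha(\mathbf b)\}$. Let $\overline{\mathcal L}_\alpha$ denote the expected value of $\mathcal L_\alpha$ at a forecast, averaged over the slots. Since $\mu_\ell T=2^\ell n/4$, (A.2) yields
$$\overline{\mathcal L}_\alpha(\text{expert})\le\overline{\mathcal L}_\alpha(\text{adviser})+d_\ell,\qquad d_\ell=\frac{800\log M_\ell}{2^\ell n\kappa^2}.\tag{A.3}$$

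*Step 3: Chaining the levels.* Put $a_0=\kappa$ and $\alpha_0=\kappa/\kappa_v\in(0,1]$. For $\ell\ge1$, the grid $\mathcal A_\ell$ contains a point $a_\ell$ with
$$(1+2^{-\ell})/4\le\alpha_\ell\stackrel{\rm def}=a_\ell/\bar\kappa_\ell\le(1+2^{1-\ell})/4,$$
because the ratio of the two endpoints is at least $1+2^{-\ell-1}$. Thus $1/2\ge\alpha_1\ge\alpha_2\ge\cdots$. On the unit ball it follows that
$$|\mathbf b-\boldsymbol\beta^\dagger|_2^2\le\mathcal L_{\alpha_0}(\mathbf b)\le2\mathcal L_{\alpha_1}(\mathbf b),\qquad\mathcal L_{\alpha_\ell}(\mathbf b)\le\mathcal L_{\alpha_{\ell+1}}(\mathbf b)\quad(\ell\ge1).$$
Apply (A.3) to $(\gamma_\ell,a_\ell)$ with the adviser $(\gamma_{\ell+1},a_{\ell+1})$ for $\ell<\ell_*$. At level $\ell_*$, use the adviser $\widetilde{\mathbf b}=\widetilde{\mathbf b}_{\gamma_{\ell_*}}$, which is a unit vector. By convexity of the squared norm,
$$E|\widehat{\boldsymbol\beta}^{(v)}-\boldsymbol\beta^\dagger|_2^2\le2E|\widetilde{\mathbf b}-\boldsymbol\beta^\dagger|_2^2+2\sum_{\ell\le\ell_*}d_\ell .$$
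We have $M_\ell\le1+\Delta^{2^{\ell+1}}|\mathcal A_{\ell+1}|$ and $|\mathcal A_{\ell+1}|\le C2^\ell\log(1/\kappa)$. Therefore
$$\sum_{\ell\le\ell_*}d_\ell\le C\{(\ell_*+1)\log\Delta+\log\log(1/\kappa)\}/(n\kappa^2).$$

*Step 4: The last adviser.* Write the mean of the $r\lfloor n/2\rfloor$ training vectors as $\bar\kappa_{\ell_*}\boldsymbol\beta^\dagger+\boldsymbol\zeta$. The definition of $\widetilde{\mathbf b}$ gives
$$\bar\kappa_{\ell_*}|\widetilde{\mathbf b}-\boldsymbol\beta^\dagger|_2^2/2\le(\widetilde{\mathbf b}-\boldsymbol\beta^\dagger)^{\mathrm T}\boldsymbol\zeta\le(2s)^{1/2}|\widetilde{\mathbf b}-\boldsymbol\beta^\dagger|_2|\boldsymbol\zeta|_\infty .$$
Lemma 1 and a union bound give $E|\boldsymbol\zeta|_\infty^2\le C\log p/(rn)$. Hence $E|\widetilde{\mathbf b}-\boldsymbol\beta^\dagger|_2^2\le Cs\log p/(rn\kappa^2)$. ∎

## Appendix B. Tools for the Lower Bounds

We fix the public coins throughout. The bounds below hold for each of their values.

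Let $\mathbb T$ be the universal cover of $\mathcal G$. This is the tree of non-backtracking walks from a fixed node, where each walk is regarded as a *copy* of its last node. The neighbors of a copy of $j$ correspond one-to-one to the neighbors of $j$. Any copy of a node can be mapped to any other by an automorphism of $\mathbb T$ that preserves which node each vertex copies.

In a *tree execution*, every vertex runs the code of the node it copies. Its *input* consists of $n$ observations and its own independent private coins.

**Lemma 2.** Let the honest nodes form an induced path, and lift this path to $\mathbb T$. Give the lifted vertices the inputs of the honest nodes, and give all other vertices independent data with prescribed laws. There is an attack, without eavesdropping, under which each honest node receives the same bits as its lifted copy.

*Proof.* Because the path is induced, removing its lift leaves one branch of $\mathbb T$ for each link between an honest and a Byzantine node. The adversary draws the inputs of that branch to depth $B$. It feeds the branch the bits received over the link, and sends back what the branch sends. The claim follows by induction on the round. ∎

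For an edge $e$ of $\mathbb T$, let the *transcript* $\tau_e$ consist of the $2B$ bits sent over $e$. Let $\tau_e^{<t}$ be its part from rounds before $t$. The next lemma is the usual rectangle property of protocols.

**Lemma 3.** Let the inputs be independent across vertices, let $F$ be a finite set of edges, and let $t\le B+1$. Given $(\tau_e^{<t})_{e\in F}$, the inputs of different components of $\mathbb T-F$ are independent. The conditional law of a component's inputs depends only on their original law and on the transcripts of the edges of $F$ that touch the component.

*Proof.* By induction on the round, the transcripts take prescribed values if and only if each component, when fed the prescribed incoming bits, emits the prescribed outgoing bits. This event is an intersection of events, one for each component. ∎

We also use that the bits sent by the vertices of a component up to round $t$ are functions of its inputs and these transcripts. For $t=B+1$, so are their outputs.

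Let $P_{\boldsymbol\beta}$ be the law of one observation with signal $\boldsymbol\beta$, $\sigma_j=1$ and $\kappa_j=\kappa$. Then $E(Y\mid\mathbf x)=\psi(\mathbf x^{\mathrm T}\boldsymbol\beta)$, where $\psi=\pi^{1/2}\kappa(2\Phi-1)$ and $\Phi$ is the standard normal distribution function. Note that $|\psi|\le1/2$ and $|\psi'|^2\le2\kappa^2$. For $|\boldsymbol\mu|_2\le1$, define the *decoy law* $Q_{\boldsymbol\mu}$ by $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and
$$E(Y\mid\mathbf x)=\psi_{\boldsymbol\mu}(\mathbf x)\stackrel{\rm def}=\int\psi\{\mathbf x^{\mathrm T}\boldsymbol\mu+(1-|\boldsymbol\mu|_2^2)^{1/2}z\}\,d\Phi(z).$$

**Lemma 4.** Let $\boldsymbol\beta=\boldsymbol\mu+\boldsymbol\theta$ and $\boldsymbol\beta'=\boldsymbol\mu+\boldsymbol\theta'$ be unit vectors, with $\boldsymbol\theta$ and $\boldsymbol\theta'$ orthogonal to $\boldsymbol\mu$. Then
$$\int\frac{dP_{\boldsymbol\beta}\,dP_{\boldsymbol\beta'}}{dQ_{\boldsymbol\mu}}\le\exp(3\kappa^2|\boldsymbol\theta^{\mathrm T}\boldsymbol\theta'|).$$

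*Proof.* The case $\boldsymbol\theta=\mathbf 0$ is trivial. Otherwise, summing over $Y=\pm1$ shows that the integral equals
$$1+E\frac{\{\psi(\mathbf x^{\mathrm T}\boldsymbol\beta)-\psi_{\boldsymbol\mu}(\mathbf x)\}\{\psi(\mathbf x^{\mathrm T}\boldsymbol\beta')-\psi_{\boldsymbol\mu}(\mathbf x)\}}{1-\psi_{\boldsymbol\mu}(\mathbf x)^2}.$$
Condition on $\mathbf x^{\mathrm T}\boldsymbol\mu$. The denominator is then a constant, at least $3/4$. The two factors in the numerator are one centered function, evaluated at two standard normal variables with correlation $\rho=\boldsymbol\theta^{\mathrm T}\boldsymbol\theta'/|\boldsymbol\theta|_2^2$. By the Hermite expansion, their covariance is at most $|\rho|$ times their variance. By the Lipschitz bound, that variance is at most $2\kappa^2|\boldsymbol\theta|_2^2$. ∎

**Lemma 5.** Let $\boldsymbol\theta$ be random with $|\boldsymbol\theta|_2=\epsilon$, and let the data have density $\Lambda_{\boldsymbol\theta}$ with respect to a law $\mathbb Q$. Let $\boldsymbol\theta'$ be an independent copy, and put $\Gamma=E_{\mathbb Q}(\Lambda_{\boldsymbol\theta}\Lambda_{\boldsymbol\theta'})$. Every randomized estimator satisfies
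$$E|\widehat{\boldsymbol\theta}-\boldsymbol\theta|_2^2\ge\epsilon^2-\epsilon\{E(\boldsymbol\theta^{\mathrm T}\boldsymbol\theta'\,\Gamma)\}^{1/2}.$$

*Proof.* Let $\bar{\boldsymbol\theta}$ be the posterior mean. The Bayes risk is $\epsilon^2-E|\bar{\boldsymbol\theta}|_2^2\ge\epsilon^2-\epsilon E|\bar{\boldsymbol\theta}|_2$. Moreover, $E|\bar{\boldsymbol\theta}|_2=E_{\mathbb Q}|E_{\boldsymbol\theta}(\boldsymbol\theta\Lambda_{\boldsymbol\theta})|_2$. Apply the Cauchy–Schwarz inequality. ∎

## Appendix C. Proof of Theorem 2

### C.1 The prior and the attack

Put
$$M=n\min(K,6r),\qquad\epsilon^2=\min\Big\{1,\frac{(s-1)\log p}{36M\kappa^2}\Big\},\qquad\boldsymbol\mu=(1-\epsilon^2)^{1/2}\mathbf e_1 .$$
Among the coordinates $2,\ldots,p$, take $s-1$ disjoint groups of size $P=\lfloor(p-1)/(s-1)\rfloor\ge p/(2s)$. Choose one coordinate from each group, uniformly and independently of everything else. Let $\boldsymbol\theta$ equal $\epsilon(s-1)^{-1/2}$ on the chosen coordinates and zero elsewhere. Set $\boldsymbol\beta^\dagger=\boldsymbol\mu+\boldsymbol\theta$.

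Consider at most $M$ observations, with a product of copies of $Q_{\boldsymbol\mu}$ as the reference law. The number $O$ of groups in which $\boldsymbol\theta$ and $\boldsymbol\theta'$ agree is binomial with parameters $s-1$ and $1/P$. Lemma 4 gives $\Gamma\le p^{O/12}$. By (A3), $sp^{1/12}/P\le2p^{-1/4}\le1/50$. Hence
$$E\Gamma\le e^{1/50}\le2,\qquad E(\boldsymbol\theta^{\mathrm T}\boldsymbol\theta'\,\Gamma)\le2\epsilon^2p^{1/12}/P\le\epsilon^2/25 .$$
This gives two facts about any $M$ or fewer honest observations.

(F1) Their marginal density with respect to the decoy law has second moment at most $2$.

(F2) Every estimator of $\boldsymbol\theta$ based on them has risk at least $4\epsilon^2/5$, by Lemma 5.

The attack is that of Lemma 2, with data from $Q_{\boldsymbol\mu}$ at every vertex off the lifted path.

Fix $i$. The output of $h_i$ depends only on inputs within distance $B$ in $\mathbb T$. We may thus replace the data of more distant path vertices by decoys, and assume that the path has at most $2B+1$ vertices. This subpath is still spread.

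Divide the path into consecutive *blocks* $1,\ldots,J$ of $2r$ vertices, the last possibly shorter. Let $D_j$ be the data in block $j$, and let $D=(D_1,\ldots,D_J)$. Let $e_j$ be the *cut edge* between blocks $j$ and $j+1$, and write $\tau_j=\tau_{e_j}$. Blocks with $1<j<J$ are *interior*, and there are at most $B$ of them. Any three consecutive blocks hold at most $M$ observations.

### C.2 Little information crosses a block of decoys

In the *decoy execution*, all vertices, including those on the path, hold data from $Q_{\boldsymbol\mu}$. For a fixed path and an interior block $j$, let $\iota_j=I(\tau_{j-1};\tau_j\mid D_j)$ in this execution.

**Lemma 6.** If the path is $(r,\delta)$-spread, the mean of $\iota_j$ over the path is at most $3B^2\delta$.

*Proof.* Fix an edge $e$ of $\mathbb T$ and one of its two sides. Let $F$ be the set of edges $f$ on that side for which the path from $e$ to $f$ has exactly $r$ inner vertices. Let $D_{e,f}$ be the data at these vertices. In round $t$, let $b_f^t$ be the bit sent over $f$ toward $e$, and let $a_f^t$ be the bit sent the other way. Define
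$$\mathcal I(e,f)=\sum_{t\le B}I(b_f^t;\ \tau_e,D_{e,f},a_f^t\mid\tau_f^{<t}).$$

Fix $t$. Let $\mathcal S$ consist of $(\tau_f^{<t})_{f\in F}$ and all inputs in the component of $\mathbb T-F$ that contains $e$. Both $D_{e,f}$ and $a_f^t$ are functions of $\mathcal S$. By Lemma 3, the bits $b_f^t$ are independent given $\mathcal S$, and the conditional law of $b_f^t$ depends only on $\tau_f^{<t}$. Therefore
$$\sum_{f\in F}I(b_f^t;\tau_e,D_{e,f},a_f^t\mid\tau_f^{<t})\le\sum_{f\in F}I(b_f^t;\tau_e\mid\mathcal S)\le I\{(b_f^t)_{f\in F};\tau_e\mid\mathcal S\}\le2B\log2 .$$
Summing over $t$ gives
$$\sum_{f\in F}\mathcal I(e,f)\le2B^2\log2 .\tag{C.1}$$

Now let $f$ be the middle edge of block $j$. Put $U=(\tau_{j-1},D_{e_{j-1},f})$ and $V=(\tau_j,D_{e_j,f})$. The chain rule gives $\iota_j\le I(U;V)$, and Lemma 3 gives $I(U;V\mid\tau_f)=0$. For any bit $z$ and any variable $S$, the chain rule also gives
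$$I(U;V\mid S)\le I(U;V\mid S,z)+\min\{I(z;U\mid S),\ I(z;V\mid S)\}.$$
Apply this to the bits of $\tau_f$ in order of time. In each round, first reveal the bit traveling toward $e_j$, and bound the minimum by the term with $V$. Then reveal the bit traveling toward $e_{j-1}$, and use the term with $U$. This yields
$$\iota_j\le\mathcal I(e_{j-1},f)+\mathcal I(e_j,f).$$

By the symmetry of $\mathbb T$, the value $\mathcal I(e,f)$ depends only on the image in $\mathcal G$ of the path from $e$ to $f$. Given the image of $e_{j-1}$, each continuation to $f$ has probability at most $\delta$. The same is true given the image of $e_j$. By (C.1), the mean of $\iota_j$ is at most $4B^2\delta\log2\le3B^2\delta$. ∎

### C.3 Cutting the protocol

Fix the path, and condition on $D$. Apply Lemma 3 with $F=\{e_1,\ldots,e_{J-1}\}$. It shows that the cut transcripts are generated as follows. In round $t$, the blocks emit their outgoing bits independently, and block $j$ does so according to a kernel
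$$\mathsf M_j(\cdot\mid D_j,\tau_{j-1}^{<t},\tau_j^{<t}).$$
These kernels do not depend on how $D$ was drawn. We call this the *true process*.

In the decoy execution, let $\mathsf M_j^+(\cdot\mid D_j,\tau_j^{<t})$ be the conditional law of the bit that block $j$ sends over $e_j$ in round $t$. Define $\mathsf M_j^-(\cdot\mid D_j,\tau_{j-1}^{<t})$ in the same way for $e_{j-1}$. All kernels are extended arbitrarily to impossible histories. The *cut process* replaces $\mathsf M_j$ by $\mathsf M_j^-\otimes\mathsf M_j^+$ for every interior block. The end blocks need no change, since $\mathsf M_1=\mathsf M_1^+$ and $\mathsf M_J=\mathsf M_J^-$.

In the cut process, the transcripts $\tau_j$ are independent given $D$, and $\tau_j$ is generated by $\mathsf M_j^+$ and $\mathsf M_{j+1}^-$. By Lemma 3 with $F=\{e_j\}$, its law is that of $\tau_j$ given $(D_j,D_{j+1})$ in the decoy execution.

For an interior block, let $\phi_{j,t}\in[0,1]$ be the total variation distance between $\mathsf M_j$ and $\mathsf M_j^-\otimes\mathsf M_j^+$ in round $t$. It is a function of $(\tau_{j-1}^{<t},D_j,\tau_j^{<t})$. We bound it first for decoy data and then for genuine data.

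*Decoy data.* Let $\mathbb S$ and $\mathbb S'$ be the laws of $(\tau_{j-1},D_j,\tau_j)$ in the true and cut processes when $D$ consists of decoys. Average over $D_{j-1}$ and $D_{j+1}$. Under $\mathbb S'$, the two transcripts are then independent given $D_j$, with the same conditional marginals as under $\mathbb S$. Thus $\mathrm{KL}(\mathbb S\,\|\,\mathbb S')=\iota_j$.

Given $(\tau_{j-1}^{<t},D_j,\tau_j^{<t})$, the two bits emitted by block $j$ in round $t$ have law $\mathsf M_j$ under $\mathbb S$ and law $\mathsf M_j^-\otimes\mathsf M_j^+$ under $\mathbb S'$. The chain rule and Pinsker's inequality give $E_{\mathbb S}\phi_{j,t}^2\le\iota_j/2$. We also have
$$d\mathbb S'\le2\,d\mathbb S+2(\sqrt{d\mathbb S}-\sqrt{d\mathbb S'})^2,\qquad\int(\sqrt{d\mathbb S}-\sqrt{d\mathbb S'})^2\le\iota_j .$$
Hence $E_{\mathbb S'}\phi_{j,t}^2\le3\iota_j$.

*Genuine data.* Now draw $\boldsymbol\theta$ from the prior and $D$ from $P_{\boldsymbol\beta^\dagger}$. In the cut process, the law of $\phi_{j,t}$ given $D$ involves only $D_{j-1}$, $D_j$ and $D_{j+1}$. We therefore need to change measure on only three blocks, however long the path is. By (F1) and the Cauchy–Schwarz inequality,
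$$E_{\rm cut}\,\phi_{j,t}\le(6\iota_j)^{1/2}.\tag{C.2}$$

### C.4 The coupling

Run the true and cut processes with the same genuine $(\boldsymbol\theta,D)$. While their histories agree, couple the bits emitted by each block optimally. Given agreement before round $t$, they separate in that round with probability at most $\sum_j\phi_{j,t}$, evaluated at the common history. This is also the history of the cut process. So they ever separate with probability at most $\sum_{j,t}E_{\rm cut}\,\phi_{j,t}$.

Average over the path. By (C.2), Lemma 6 with $\delta=(4B)^{-6}$, and Jensen's inequality, the probability of separation is at most
$$B\cdot B\cdot\{18B^2(4B)^{-6}\}^{1/2}=\sqrt{18}/64\le1/15 .$$

Let $\widehat{\boldsymbol\theta}$ be the projection of $\widehat{\boldsymbol\beta}^{(h_i)}-\boldsymbol\mu$ onto the ball of radius $\epsilon$. Then
$$|\widehat{\boldsymbol\theta}-\boldsymbol\theta|_2^2\le\min\{4\epsilon^2,\ |\widehat{\boldsymbol\beta}^{(h_i)}-\boldsymbol\beta^\dagger|_2^2\}.$$
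Let $h_i$ lie in block $j$. By Lemma 3, the law of $\widehat{\boldsymbol\theta}$ given $\boldsymbol\theta$, $D$ and the cut transcripts depends only on $(\tau_{j-1},D_j,\tau_j)$, with absent indices omitted. Generate $\widehat{\boldsymbol\theta}$ by the same rule in the cut process.

For each fixed path, this gives a randomized estimator based on $D_{j-1}$, $D_j$ and $D_{j+1}$. By (F2), its risk is at least $4\epsilon^2/5$. The risk in the true process is therefore at least $4\epsilon^2/5-4\epsilon^2/15\ge\epsilon^2/2$. ∎

## Appendix D. Proof of Theorem 3

Put $k=\min(K,s)-1$ and $H=\sum_{i\le k}1/i$. If $H<9$, replace both $k$ and $H$ by $1$. In either case, $H\ge\{\log\min(K,s)\}/9$.

*The paths.* Let $u=2\lfloor w/2\rfloor\ge w^{1/2}$, and number $u$ of the outgoing links at every node. Fix a node $v$, and draw $\gamma$ uniformly from $\{1,\ldots,u\}^k$. The honest path starts at $v$ and follows the links $\gamma_1,\ldots,\gamma_k$. It then follows link $1$ until it has $K$ nodes. All other nodes are Byzantine.

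*The signals.* Among the coordinates $2,\ldots,p$, reserve $k$ disjoint groups of size $u/2$. This is possible by (A3) and $w\le p^{1/2}$. Let $\mathbf v_{i,1},\ldots,\mathbf v_{i,u}$ be the coordinate vectors of group $i$ and their negatives. Define
$$\lambda=\min\Big(\frac{\log u}8,\frac{3n\kappa^2}H\Big),\qquad\epsilon^2=\frac{\lambda H}{3n\kappa^2}\le1,\qquad\boldsymbol\theta_\gamma=\sum_{i\le k}\Big(\frac\lambda{3n\kappa^2i}\Big)^{1/2}\mathbf v_{i,\gamma_i}.$$
The signal $\boldsymbol\beta_\gamma=(1-\epsilon^2)^{1/2}\mathbf e_1+\boldsymbol\theta_\gamma$ is an $s$-sparse unit vector, and the honest data follow $P_{\boldsymbol\beta_\gamma}$. Let $\boldsymbol\mu_{\gamma,j}$ be $\boldsymbol\beta_\gamma$ with the terms $i>j$ removed.

*The attack.* Lift all possible paths from one copy of $v$, and define a reference law $\mathbb Q$ for the inputs on $\mathbb T$. The vertex at depth $j$ on path $\gamma$ holds data from $Q_{\boldsymbol\mu_{\gamma,j}}$. This is well defined, because $\boldsymbol\mu_{\gamma,j}$ depends only on the first $j$ links. All remaining vertices hold data from $Q_{\mathbf 0}$.

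Apply Lemma 2 with these laws off the honest path. The output of $v$ is then one fixed function of the inputs on $\mathbb T$. Given $\gamma$, their law differs from $\mathbb Q$ only at the vertices of path $\gamma$ of depth less than $k$. So Lemma 5 applies.

*The second moment.* Let $\gamma'$ be an independent copy of $\gamma$, and let $J$ be the length of their common prefix. The variables $\zeta_i=\mathbf v_{i,\gamma_i}^{\mathrm T}\mathbf v_{i,\gamma_i'}$ are independent. Each equals $1$ or $-1$ with probability $1/u$ each, and is zero otherwise. The two lifted paths share exactly the vertices of depth $0,\ldots,J$. By Lemma 4,
$$\log\Gamma\le\lambda\sum_{j=0}^J\Big|\sum_{j<i\le k}\frac{\zeta_i}i\Big|\le\lambda(J+1)(1+|S|),\qquad S=\sum_{J+1<i\le k}\frac{\zeta_i}i .\tag{D.1}$$

Given $J$, the variables in $S$ keep their original law, and $Ee^{t\zeta_i}\le\exp(t^2e^{|t|}/u)$. Take $t_i=\pm2\lambda(J+1)/i$ for $i>J+1$. Then $|t_i|\le2\lambda$ and $\sum_it_i^2\le4\lambda^2(J+1)$. Since $2\lambda e^{2\lambda}\le e^{4\lambda}\le u^{1/2}$,
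$$E\{e^{2\lambda(J+1)|S|}\mid J\}\le2e^{2\lambda(J+1)},\qquad E(\Gamma^2\mid J)\le2u^{(J+1)/2}.$$
As $\mathbb P(J=j)\le u^{-j}$, we obtain $E\Gamma^2\le7u^{1/2}$. Also, $\boldsymbol\theta_\gamma^{\mathrm T}\boldsymbol\theta_{\gamma'}=(\epsilon^2/H)\sum_i\zeta_i/i$, and the last sum has second moment at most $4/u$. For $H\ge9$, the Cauchy–Schwarz inequality gives
$$E(\boldsymbol\theta_\gamma^{\mathrm T}\boldsymbol\theta_{\gamma'}\,\Gamma)\le5\epsilon^2/H\le9\epsilon^2/16 .$$
For $k=1$, the first inequality in (D.1) bounds the same quantity by $\epsilon^2e^\lambda/u\le2^{-7/8}\epsilon^2\le9\epsilon^2/16$.

By Lemma 5, the risk is at least $\epsilon^2/4$. Finally, $\epsilon^2=\min\{1,H\log u/(24n\kappa^2)\}$. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 1

**Upper bound.** We have $B\ge p^4\ge\Delta^8$. Let $k$ be the largest power of two not exceeding $(\log_\Delta B)/4$. Then $k^2W(k)\le\Delta^{2k}\le B^{1/2}$ and $(np)^2\le B^{1/2}$, so Proposition 1 applies.

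Use Theorem 1 with $r=\min(K,k,\lceil s\log p\rceil)$. Then
$$\frac{s\log p}r\le\frac{8s\log p}{\min(K,\log_\Delta B)}+1 .$$
By (A2) and (A3), $\log(2r)\le C\log s$ and $\log\log(1/\kappa)\le\log s$. Since the loss is at most $4$, the risk is at most $C\Psi$.

**Lower bound.** Let $w=\lfloor\Delta/2\rfloor\ge\Delta^{1/3}$. Apply Theorem 2 to a uniformly chosen directed walk, with $r=\lceil6\log_w(4B)\rceil\le C\log_\Delta B$. This gives
$$\mathcal R(\mathcal G,K,B)\ge c\min\Big\{1,\frac{s\log p}{n\kappa^2\min(K,\log_\Delta B)}\Big\}.$$
If $K\le s^{1/2}$, then $s\log p/K\ge\log\Delta\log s$, and the right side is already at least $c\Psi$. If $K>s^{1/2}$, Theorem 3 gives the further bound $c\min\{1,\log\Delta\log s/(n\kappa^2)\}$. The larger of the two bounds is at least $c\Psi$. ∎

**Proof of Corollary 1.** Let $C$ and $c$ be the constants of Theorem 4. Take $C_0=2C$ and $c_0^2<c$. If $B\ge(np)^4$ and $\log_\Delta B\ge C_0k_\epsilon$, then $C\Psi\le\epsilon^2$. Conversely, $\mathcal R(\mathcal G,K,B)\le\epsilon^2$ forces $\Psi\le\epsilon^2/c<1$, and hence $\log_\Delta B\ge ck_\epsilon$. ∎
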